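# A greedy $\frac65$-approximation for subcubic 2EC: a short proof of the $\frac54$ bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Fu and Sun proved that in every 2-edge-connected subcubic multigraph one can find, in polynomial time, a 2-edge-connected spanning subgraph with at most $\frac54 OPT_{LP}-\frac12$ edges. Here $OPT_{LP}$ is the value of the standard linear programming relaxation. We give a short, self-contained proof of this theorem. The algorithm has one rule: as long as some edge can be deleted, delete one that leaves the most deletable edges. The analysis is an elementary count of cuts with at most three edges, and for the same graphs it gives the stronger bound $\frac65 OPT_{LP}-\frac25$.

*Keywords:* 2-edge-connected spanning subgraph, greedy algorithm, edge cuts, integrality gap, subcubic graphs

## 1. Introduction

Let $G$ be a 2-edge-connected multigraph. The problem $2EC(G)$ asks for a 2-edge-connected spanning subgraph of $G$ with as few edges as possible. It is a basic model of a network that must tolerate one link failure, and it is NP-hard already when $G$ is *subcubic*, that is, has maximum degree at most three [1].

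For subcubic $G$, Boyd, Fu and Sun [2, Theorem 3] gave a polynomial-time algorithm whose solution has at most $\frac54 OPT_{LP}(G)-\frac12$ edges. Their proof passes to a more general problem on cubic graphs, in which certain edges are obliged to be used, and splits the graph recursively along 2-edge cuts. In each piece it grows a depth first search tree under two priority rules, builds a fractional circulation on it, and rounds this by Hoffman's integrality theorem.

In this paper we prove the theorem without any of these steps, by deleting edges greedily from $G$ itself. Deleting one edge can make others indispensable. The main point is that there is always a choice for which this happens to at most four others.

Section 2 establishes this fact. Section 3 states the algorithm and counts its deletions. In Section 4 we compare the count with the linear program for subcubic $G$, obtaining $\frac65OPT_{LP}(G)-\frac25$ and hence the theorem of [2]. Section 5, which the main proof does not need, recovers the auxiliary bound of [2] for obliged edges.

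### 1.1. Literature review on $2EC(G)$

For general graphs, Khuller and Vishkin [3] obtained the ratio $\frac32$, and Sebő and Vygen [4] obtained $\frac43$. Bosch-Calvo et al. [5] reached $\frac54$ with respect to the integer optimum, by a much longer argument; see [6] for subsequent work. For subcubic graphs, the result of [2] replaced the ratio $\frac54+\varepsilon$ of Csaba, Karpinski and Krysta [1]. It is also shown in [2] that the integrality gap on these graphs is at least $\frac87$.

More is known for cubic graphs. In the 3-edge-connected case, Boyd, Iwata and Takazawa [7] gave a $\frac65$-approximation using 2-factors. For the same case, Boyd and Legault [8] showed that the everywhere-$\frac45$ vector is a convex combination of 2-edge-connected spanning subgraphs. Legault [9] lowered $\frac45$ to $\frac79$, which gives solutions with at most $\frac76n$ edges on $n$ nodes, though not in polynomial time. Building on [9], Chu and Fujita [10] proved that every 2-connected simple cubic graph has a solution with at most $(7n-4)/6$ edges containing any prescribed edge. On their respective classes, these last two existence bounds are better than ours.

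The closest precursor of our argument is [8, Lemma 2.2]. That proof splits a cubic graph along 3-edge cuts and then trades the removal of an edge against its four neighbouring edges. Our constant five has the same origin. Several other ingredients are also borrowed:

- Lemma 1 and inequality (2) are versions of classical facts about minimum cuts [11].
- Working in a minimal side of a cut is a standard device, used for this problem in [10].
- The lower bound (4) is from [2].

All of these facts are proved here in the form we need. Our contribution is the greedy rule and its analysis in the presence of 2-edge cuts.

### 1.2. Notation and background

Graphs may have parallel edges, have no loops, and have at least two nodes. For $G=(V,E)$ we put $n=|V|$ and $m=|E|$. For $S\subseteq V$, let $\overline S=V\setminus S$, let $\delta(S)$ be the set of edges joining $S$ to $\overline S$, and let $d(S)=|\delta(S)|$. If $d(S)=k$, then $\delta(S)$ is a *$k$-cut* with *sides* $S$ and $\overline S$. An edge is *inside* $S$ if both its ends are in $S$.

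The linear programming lower bound for $2EC(G)$ is
$$OPT_{LP}(G)=\min\Big\{\sum_{e\in E}x_e:\ \sum_{e\in\delta(S)}x_e\ge2\ \text{ for }\emptyset\ne S\subsetneq V,\quad 0\le x\le 1\Big\}.$$

## 2. Using 3-edge cuts to choose an edge for deletion

Let $G$ be 2-edge-connected, with no restriction on its degrees. An edge $e$ is *free* if it lies in no 2-cut, or equivalently if $G-e$ is 2-edge-connected. Two distinct free edges *conflict* if some 3-cut contains both. For a free edge $e$, the 2-cuts of $G-e$ are the 2-cuts of $G$ together with the 3-cuts through $e$, with $e$ removed. Therefore:
$$\text{the free edges of } G-e \text{ are the free edges of } G \text{ other than } e \text{ that do not conflict with } e. \tag{1}$$

Put two nodes in the same *class* if no 2-cut separates them. These are the usual 3-edge-connected components. An edge is free exactly when it is inside a class. A set $S$ *splits* a class if it contains some but not all of its nodes, and in that case $d(S)\ge3$. The *corners* of $S,T\subseteq V$ are $S\cap T$, $S\cap\overline T$, $\overline S\cap T$ and $\overline S\cap\overline T$.

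**Lemma 1.** *Let $d(S)\le3$.*

*(a) If $d(T)\le3$, then no class meets all four corners of $S$ and $T$.*

*(b) A free edge inside $S$ does not conflict with a free edge inside $\overline S$. In particular, conflicting edges are inside the same class.*

*Proof.* Suppose that $d(T)\le 3$ and that each corner $X$ splits some class. Every edge between corners lies in $\delta(S)\cup\delta(T)$, so
$$12\le\sum_X d(X)\le 2d(S)+2d(T)\le12.$$
Hence $d(S)=d(S\cap T)=d(S\cap\overline T)=3$. This is impossible, because $d(S)\equiv d(S\cap T)+d(S\cap\overline T) \pmod 2$.

Part (a) follows at once. If a 3-cut $\delta(T)$ contained both edges in (b), their four ends would lie in four different corners, and again each corner would split a class. The last assertion holds because any two classes lie on opposite sides of some 2-cut. □

**Lemma 2.** *Let $K$ be a class, and suppose that the set $R$ of edges inside $K$ is nonempty.*

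*(a) Some edge of $R$ conflicts with at most four edges.*

*(b) If every two edges of $R$ conflict, then $|R|\le3$.*

*Proof.* Call a node set *bare* if no edge of $R$ is inside it. Call $e\in R$ *good* if every 3-cut through $e$ has a bare side. Both parts rest on the following claim.

*Claim. If $e=uv$ is good, then all edges conflicting with $e$ are covered by at most two 3-cuts through $e$.*

Consider the bare sides of 3-cuts through $e$ that contain $u$. If there are any, let $T$ be one with $|T\cap K|$ maximum, and let $S$ be any other. We have $u\in S\cap T$ and $v\in\overline S\cap\overline T$. By Lemma 1(a), one of $S\cap K$ and $T\cap K$ contains the other, so $S\cap K\subseteq T$. Every edge of $R\cap\delta(S)$ thus has an end in $T$, and it lies in $\delta(T)$ because $T$ is bare. In the same way, one cut suffices for all bare sides containing $v$. Since edges conflicting with $e$ belong to $R$ by Lemma 1(b), the claim follows.

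(a) Among the sets $S$ that are not bare and have $d(S)\le3$, choose one with $|S\cap K|$ minimum. The set $V$ is a candidate, so $S$ exists. Take $e\in R$ inside $S$, and let $\delta(T)$ be any 3-cut through $e$. The ends of $e$ lie in $S\cap T$ and $S\cap\overline T$, so by Lemma 1(a) one of the other two corners misses $K$. Replacing $T$ by $\overline T$ if necessary, we get $T\cap K\subsetneq S\cap K$. By minimality, $T$ is bare. Hence $e$ is good, and by the claim it conflicts with at most four edges.

(b) By Lemma 1(b), every edge of $R$ is good. So by the claim, for any distinct $e,f,g,h\in R$, some 3-cut consists of $e$ and two of $f,g,h$. If $|R|\ge4$, this gives a 3-cut $C\subseteq R$. Apply it again with $e\in R\setminus C$ and $\{f,g,h\}=C$ to get a 3-cut $C'$ through $e$ with $|C\cap C'|=2$. The symmetric difference of two cuts is a cut, so $C\,\triangle\, C'$ is a 2-cut containing the free edge $e$, a contradiction. □

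## 3. An algorithm for $2EC(G)$ for 2-edge-connected multigraphs

**Algorithm Greedy**

**Input:** A 2-edge-connected multigraph $G=(V,E)$.

**Output:** A 2-edge-connected spanning subgraph $H=(V,J)$ of $G$.

1. Set $H=G$.
2. While $H$ has a free edge, delete from $H$ a free edge with the fewest conflicts in $H$.
3. Return $H$.

By (1), Step 2 simply leaves as many free edges as possible. Two free edges $e,f$ conflict exactly when $H-e-f$ has a bridge, so a direct implementation takes $O(m^4)$ time.

**Theorem 1.** *Let $G$ be a 2-edge-connected multigraph, and let $z$ be the number of its classes with no edge inside. Then the output of Algorithm Greedy is 2-edge-connected and satisfies*
$$5|J|\le 4m+2z-2 .$$

*Proof.* Only free edges are deleted, so $H$ stays 2-edge-connected. Let $p$ be the number of classes of $G$, and let $F$ be the set of edges of $G$ that are not free. We first note that
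$$|F|\le2(p-1). \tag{2}$$
Indeed, the partition into classes is reached from $\{V\}$ by at most $p-1$ refinements along 2-cuts. Each refinement adds at most two edges to those joining different parts.

Suppose the algorithm makes $t$ deletions. Say that a deletion *spends* the deleted edge and the edges that conflict with it at that moment. By (1), each of the $m-|F|$ free edges of $G$ is spent exactly once. By Lemma 2(a), applied to $H$, each deletion spends at most five edges.

Every 2-cut of $G$ remains a 2-cut of $H$, so each class of $H$ is contained in a class of $G$. By Lemma 1(b), the edges spent by one deletion are therefore inside a single class of $G$.

Now take one of the $p-z$ classes of $G$ with an edge inside, and consider the *last* deletion that spends an edge inside it. Let $e$ be the deleted edge, and let $R$ be the set of edges of the current graph $H$ inside the class of $H$ containing $e$. These edges are free and none is spent later, so this deletion spends exactly $R$. Thus $e$ has $|R|-1$ conflicts. By the greedy rule, every edge of $R$ has at least that many, and by Lemma 1(b) they are all in $R$. So every two edges of $R$ conflict, and $|R|\le3$ by Lemma 2(b).

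We have found $p-z$ different deletions that each spend at most three edges. Hence
$$m-|F|\le5t-2(p-z).$$
Adding (2) gives $m\le5t+2z-2$. Since $|J|=m-t$, the theorem follows. □

The choice in Step 2 matters. Let $G$ be $K_4$ with one edge subdivided, so that $OPT_{LP}(G)=5$. The edge opposite the subdivided one has four conflicts. Deleting it leaves $K_{2,3}$, which has six edges, none of them free, and so misses the bound of [2]. Each of the other free edges has three conflicts, and Algorithm Greedy ends with a 5-cycle.

## 4. A $\frac65$-approximation algorithm for $2EC(G)$ for subcubic multigraphs

Let $G$ be subcubic and 2-edge-connected. Let $n_2$ be its number of nodes of degree two, and let $V^*$ be the set of nodes incident with three edges of $F$.

**Theorem 2.** *For every 2-edge-connected subcubic multigraph $G$, the output of Algorithm Greedy satisfies*
$$|J|\ \le\ \tfrac65\,OPT_{LP}(G)-\tfrac25\ \le\ \tfrac54\,OPT_{LP}(G)-\tfrac12 .$$

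*Proof.* Since $2m=3n-n_2$, Theorem 1 gives
$$5|J|\le6n+2(z-n_2)-2. \tag{3}$$
If a class has no edge inside, each of its nodes has degree two or lies in $V^*$. So $z-n_2\le|V^*|$.

Any feasible LP solution $x$ equals $1$ on $F$. Its sum over the edges at a node is therefore $3$ for nodes of $V^*$, and it is at least $2$ for every node. Summing over the nodes gives
$$OPT_{LP}(G)\ge n+\tfrac12|V^*|. \tag{4}$$
Hence $5|J|\le6n+2|V^*|-2\le6\,OPT_{LP}(G)-2$, which is the first inequality. The second is equivalent to $OPT_{LP}(G)\ge2$, which holds by (4). □

This proves Theorem 3 of [2], and it strengthens the two corollaries drawn from it there.

**Corollary 1.** *Algorithm Greedy is a $\frac65$-approximation algorithm for $2EC(G)$ on 2-edge-connected subcubic multigraphs.*

**Corollary 2.** *For every such multigraph, the optimal value of $2EC(G)$ is less than $\frac65OPT_{LP}(G)$. In particular, the integrality gap on this class is at most $\frac65$.*

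## 5. Problem $2EC(G)$ with obliged edges

Theorem 2 of [2] bounds the size of a solution that must contain a given edge set $\Omega$ of a cubic graph. We finish by showing that this bound also follows from (3).

**Theorem 3.** *Let $G$ be a 2-edge-connected subcubic multigraph and let $\Omega\subseteq E$. Let $V^*_\Omega$ be the set of nodes incident with three edges of $F\cup\Omega$. In polynomial time one can find a 2-edge-connected spanning subgraph $(V,J)$ with $\Omega\subseteq J$ and*
$$|J|\le\tfrac54n+\tfrac18|V^*_\Omega|+\tfrac14|\Omega|-\tfrac12 .$$

*Proof.* Subdivide each edge of $\Omega$ once. This adds $|\Omega|$ nodes, forces both halves of each such edge into every solution, and turns $V^*_\Omega$ into the set $V^*$ of the new graph. The bound for the new graph with no obliged edges, less $|\Omega|$, is the bound claimed. So we may assume $\Omega=\emptyset$, and we run Algorithm Greedy.

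A node of degree two is a class by itself, but a node $v$ of degree three is not. To see the latter, note that $G-v$ is connected, since each of its components receives at least two edges from $v$. In a spanning tree of $G-v$, the other ends of the three edges at $v$ are joined to a common node $w$ by edge-disjoint, possibly trivial, paths. Hence no 2-cut separates $v$ from $w$.

Put $y=z-n_2$. There are then $y$ classes that have no edge inside and consist of nodes of degree three. Each has at least two nodes, all in $V^*$. Thus $2y\le|V^*|$ and $n\ge p+y$.

We claim that $n\ge3y+2$. This is clear if $y=0$. Otherwise $p\ge2$, so at least two edges leave every class, and at least six leave each of these $y$ classes. By (2),
$$2p+4y\le2|F|\le4p-4.$$
So $p\ge2y+2$, and the claim follows. Combining it with (3), we get
$$|J|\le\frac{6n+2y-2}{5}\le\frac{5n+y-2}{4}\le\tfrac54n+\tfrac18|V^*|-\tfrac12 . \qquad\square$$
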